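\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{asu}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\rL}{\mathrm{L}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rot}{\operatorname{rot}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\d}{\,\mathrm{d}}
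\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[A square-root rate limit for boundary nudging]{A Square-Root Rate Limit for Local Synchronisation with Steady 2D Navier--Stokes Flows by Tangential Boundary Nudging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\keywords{Continuous data assimilation; Navier-slip boundary conditions; tangential boundary observations; enhanced dissipation; resolvent estimates}
\subjclass[2020]{Primary 35Q30; Secondary 93C20, 35B40, 76E09}

\begin{abstract}
Del Sarto and Priyasad showed that nudging the two-dimensional Navier--Stokes equations through a Navier-slip boundary condition creates a coercive gap of the order of the viscosity $\nu$, and no larger. We ask how fast the scheme can actually synchronise as $\nu\to0$. We consider steady reference flows that converge smoothly in the interior to a non-zero smooth flow, and local decay estimates whose constant is at most polynomial in $1/\nu$. In this class the optimal rate is $\nu^{1/2}$, up to logarithms. On every smooth bounded domain, no choice of sensors, gain or friction gives a rate above $K\nu^{1/2}|\log\nu|$. Conversely, between two confocal ellipses we construct such flows, linearly unstable and driven by forces that tend to zero, for which one scalar sensor gives the rate $\nu^{1/2}/|\log\nu|$ for all initial errors of size at most $\nu^3$. This rate holds for the whole error, including its averages along streamlines.
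\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Synchronisation rates for boundary data assimilation}
\noindent
A data assimilation scheme reconstructs a flow by running a copy of the model and correcting it with measurements. Its usefulness depends on how long the reconstruction takes. We study this time at small viscosity, when the measurements and the correction are both confined to the wall.

Let $\Omega\subset\mathbb R^2$ be a smooth, bounded, connected domain, with unit normal $n$ and unit tangent $\tau$. The reference flow solves
\begin{equation}\label{eq:nse}
\left\{
\begin{aligned}
\partial_tu-\nu\Delta u+(u\cdot\nabla)u+\nabla p=g,\qquad \nabla\cdot u&=0&&\text{in }\Omega,\\
u\cdot n=0,\qquad (2\nu D(u)n)_\tau+\alpha u_\tau&=0&&\text{on }\partial\Omega.
\end{aligned}\right.
\end{equation}
Here $D(u)$ is the symmetric gradient, $\alpha\ge0$, and $g$ does not depend on time. Let $\Gamma\subset\partial\Omega$ be relatively open, and let $P$ be a bounded map from $\rL^2(\Gamma)$ to a Hilbert space. In the scheme of Del Sarto and Priyasad \cite{DP}, the assimilated velocity $v$ starts from a guess $v_0$ and solves \eqref{eq:nse} with the last condition replaced by
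\begin{equation}\label{eq:da}
(2\nu D(v)n)_\tau+\alpha v_\tau+\mu\,\mathbf 1_\Gamma P^*P(v_\tau-u_\tau)=0 .
\end{equation}
We say that the scheme \emph{synchronises locally at rate $\gamma>0$ with constant $M$} if
\begin{equation}\label{eq:sync}
\|v(t)-u(t)\|_{\rL^2(\Omega)}\le Me^{-\gamma t}\|v_0-u(0)\|_{\rL^2(\Omega)},\qquad t\ge0,
\end{equation}
whenever the initial error is small enough in $\rL^2(\Omega)$.

By \cite[Theorem 1.2 and Remark 3.5]{DP}, the best coercivity constant that this feedback can give to the dissipation is comparable to $\nu$. The rates in \cite[Theorem 1.3]{DP} are therefore $O(\nu)$. Kelvin's circulation theorem suggests that nothing better is possible, since a wall stress should need a time $1/\nu$ to correct the circulation around an interior streamline. We show that this expectation is wrong, and we identify the power of $\nu$ at which the obstruction occurs.

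\subsection{Related works and main contribution}
Nudging with interior observations was analysed by Azouani, Olson and Titi \cite{AOT}. For the boundary scheme \eqref{eq:da}, the only rates that we know of are those of \cite{DP}. They hold for every initial guess, under a condition which for steady flows requires $\|D(u)\|_{\rL^2}=O(\nu)$.

Decay faster than $e^{-c\nu t}$ is the subject of enhanced dissipation. For a passive scalar, a steady planar flow with closed streamlines cannot accelerate the decay of all data, because it has first integrals \cite{BHN,CKRZ}. Acceleration occurs only after the streamline averages are removed \cite{RY,BCM,DJS}. Results for the linearised Navier--Stokes equations have the same form. The rate $\nu^{1/3}$ for Couette flow \cite{CLWZ}, the rate $\nu^{1/2}$ for Kolmogorov flow \cite{IMM}, and the estimates for vortices \cite{Gallay} all exclude an infinite-dimensional space of slow modes. Forced flows near Couette flow are studied in \cite{Zillinger,Forced}.

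Our contribution is a general upper bound on the rate and an example with the same exponent. We know of no earlier uniformly Lipschitz family of steady flows, in a fixed planar domain with impermeable walls, for which \emph{all} small perturbations decay at a rate $\nu^{\beta}$ with $\beta<1$, either freely or under boundary nudging.

Several ingredients have classical precedents. Short-wave packets are standard in hydrodynamic stability \cite{LH}. We use them in a degenerate direction and on a long time scale. The idea that forced eddies act back on a mean flow underlies the theory of eddy viscosity \cite{DF}. Our critical-layer estimate is in the spirit of \cite{CLWZ}, the passage from resolvent to semigroup is the Gearhart--Pr\"uss argument (see \cite{Wei}), and Lemma \ref{lem:layer} is a linear version of the boundary layer of Wood \cite{Wood}.

\subsection{Main results}
We work with the following class of reference flows.

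\begin{asu}\label{asu}
For each small $\nu>0$, $u_\nu\in\rC^\infty(\overline\Omega)$ is a steady solution of \eqref{eq:nse}, for some force $g_\nu$ and some $\alpha_\nu\ge0$. As $\nu\to0$, $u_\nu\to U_0$ in $\rC^\infty_{\rm loc}(\Omega)$, where $U_0\in\rC^\infty(\overline\Omega)$ is tangent to $\partial\Omega$ and not identically zero.
\end{asu}

The first result bounds the rate independently of how the wall is observed.

\begin{thm}[Rate limit]\label{thm:limit}
Under Assumption \ref{asu}, there is $K=K(U_0)$, and for every $N\in\mathbb N$ there is $\nu_N>0$, with the following property. Let $\nu\le\nu_N$, and let $\Gamma$, $P$ and $\mu\ge0$ be arbitrary. If the scheme synchronises locally with $u_\nu$ at rate $\gamma$ with constant $M\le\nu^{-N}$, then
\[
\gamma\le K\nu^{1/2}\log(2M).
\]
\end{thm}

Equivalently, no such estimate guarantees that the error is halved before time $K^{-1}\nu^{-1/2}$. Our main result shows that the exponent $1/2$ is attained, in a situation where the feedback cannot be dispensed with.

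\begin{thm}[One sensor attains the exponent]\label{thm:example}
There are a domain $\Omega$ bounded by two confocal ellipses and a family $(u_\nu)$ satisfying Assumption \ref{asu} with $\alpha_\nu=0$, such that the following holds for all sufficiently small $\nu$.
\begin{enumerate}[(i)]
\item The flows $u_\nu$ are bounded in $\mathrm W^{1,\infty}(\Omega)$, and $\|g_\nu\|_{\rL^\infty(\Omega)}=O(|\log\nu|^{-3/2})$.
\item Let $\Gamma$ be the outer ellipse and $Pf=\int_\Gamma f\d l$. For every $\mu\ge\nu^{3/4}$ and every initial guess with $\|v_0-u_\nu\|_{\rL^2(\Omega)}\le\nu^3$,
\[
\|v(t)-u_\nu\|_{\rL^2(\Omega)}\le\nu^{-1}\exp\Big(-\frac{\nu^{1/2}\,t}{|\log\nu|}\Big)\|v_0-u_\nu\|_{\rL^2(\Omega)},\qquad t\ge0 .
\]
\item For $\mu=0$, the linearisation at $u_\nu$ has an exponentially growing mode.
\end{enumerate}
\end{thm}

The mechanism can be seen in a simplified model, which is not used in the proofs. Label the streamlines by $y\in[0,d]$, with $y=0$ on $\Gamma$, and let $C(t,y)$ be the circulation of the error. The reference vorticity will vary along streamlines by an amount of order $\eps y$. The error transports this vorticity across the non-circular streamlines, and this leads to
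\[
\partial_tC=\nu\,\partial_y^2C+\eps y\phi,\qquad \partial_y^2\phi=\partial_yC,\qquad\phi|_{y=0,d}=0 .
\]
Oscillations of $C$ with wavenumber $k$ are damped at a rate comparable to $\nu k^2+\eps k^{-2}\ge2(\eps\nu)^{1/2}$. Constants are not damped. However, the inviscid term leaves $C(t,0)$ unchanged, so it drives the interior towards the wall value. This is the quantity that the sensor corrects.

\begin{rem}[Scope]
Theorem \ref{thm:example} is local in $v_0$, whereas the theorem of \cite{DP} is global. On the other hand, it concerns flows with $\|D(u_\nu)\|_{\rL^2}$ of order one. We make no claim about time-dependent reference flows, about constants $M$ that exceed every power of $1/\nu$, or about attainment on other domains. The two theorems differ by a factor $|\log\nu|^2$.
\end{rem}

\subsection{Organisation of the paper}
Section \ref{sec:setting} introduces the linearised error equation, and Section \ref{sec:packet} proves Theorem \ref{thm:limit}. The example is constructed in Section \ref{sec:flow}. Section \ref{sec:resolvent} contains the main resolvent estimate, from which Theorem \ref{thm:example} is deduced in Section \ref{sec:sync}. Two auxiliary lemmas are proved in Appendix \ref{sec:app}.

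\section{Functional setting and error equation}\label{sec:setting}
\noindent
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $\rL^2$ norm and product on $\Omega$ or on an interval, and $\|\cdot\|_\partial$ for the norm of $\rL^2(\partial\Omega)$. Linear problems are complexified. Our sign conventions are
\[
a^\perp=(a_2,-a_1),\qquad\nabla^\perp=(\partial_2,-\partial_1),\qquad\rot=\nabla^\perp\cdot{}.
\]
The space $H$ of solenoidal $\rL^2$ fields tangent to $\partial\Omega$ consists of the fields $w=\nabla^\perp\psi$ with $\psi\in\rH^1(\Omega)$ locally constant on $\partial\Omega$. We put $\omega=\rot w=\Delta\psi$ and $V=H\cap\rH^1$, and $\PP$ is the orthogonal projection onto $H$. We use freely the standard bounds
\[
\|w\|_{\rH^{k+1}}\lesssim\|w\|+\|\omega\|_{\rH^k},\qquad\|w\|_\partial^2\lesssim\|w\|\|w\|_{\rH^1}.
\]
The symbols $\lesssim$, $O$, $o$ refer to $\nu\to0$. They are uniform in the gain, the spectral parameter and the unknowns.

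For a smooth field $u=\nabla^\perp\Psi\in V$, set
\begin{equation}\label{eq:Lu}
L_uw=\PP(u\cdot\nabla w+w\cdot\nabla u)=\PP(\omega u^\perp+(\rot u)w^\perp)=\PP(-\omega\nabla\Psi+\psi\nabla\rot u).
\end{equation}
If $u$ is a steady solution, define $\cL_\mu:V\to V'$ by
\[
\langle\cL_\mu w,\phi\rangle_{V',V}=2\nu(D(w),D(\phi))+\alpha\int_{\partial\Omega}w_\tau\bar\phi_\tau\d l+\mu(Pw_\tau,P\phi_\tau)+(L_uw,\phi).
\]
By Korn's inequality, $-\cL_\mu$ generates an analytic semigroup on $H$. The error $w=v-u$ solves $w'+\cL_\mu w=-\PP(w\cdot\nabla w)$ and satisfies the energy identity. See \cite[Section 2]{DP}, where only the boundedness of $P$ is needed for this.

\begin{lem}[Linearisation]\label{lem:lin}
Let $\nu\le1$ and $T>0$. There is $K$, depending only on $\Omega$, $T$ and a bound for $\|\nabla u\|_{\rL^\infty}$, such that for $0\le t\le T$
\[
\|w(t)\|+\|e^{-t\cL_\mu}w_0\|\le K\|w_0\|,\qquad\|w(t)-e^{-t\cL_\mu}w_0\|\le K\nu^{-1}\|w_0\|^2 .
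\]
In particular, \eqref{eq:sync} implies $\|e^{-t\cL_\mu}\|\le Me^{-\gamma t}$.
\end{lem}

\begin{proof}
The energy identity and Korn's inequality give $\sup\|w\|^2+\nu\int_0^T\|w\|_{\rH^1}^2\le K\|w_0\|^2$, and likewise for the linear equation. By Ladyzhenskaya's inequality, $\int_0^T\|w\|_{\rL^4}^4\le K\nu^{-1}\|w_0\|^4$. The difference solves the linear equation with zero initial value and a source bounded in $V'$ by $\|w\|^2_{\rL^4}$. Its squared norm is therefore at most $K\nu^{-1}\int_0^T\|w\|_{\rL^4}^4$. For the last assertion, scale $w_0$ to zero at fixed $t$.
\end{proof}

\section{Interior wave packets and the rate limit}\label{sec:packet}
\noindent
We construct approximate solutions that survive for a time $\nu^{-1/2}$ and vanish near the wall.

\begin{proof}[Proof of Theorem \ref{thm:limit}]
\emph{Step 1: coordinates.} By Sard's theorem, the stream function of $U_0$ takes a regular value different from its boundary values. Hence $U_0$ has a regular closed streamline in $\Omega$. Near it, for small $\nu$, choose coordinates $(\theta,y)\in\mathbb T\times(-y_*,y_*)$ such that $y$ is a stream function of $u_\nu$ and $u_\nu\cdot\nabla=\varpi(y)\partial_\theta$ with $\varpi\gtrsim1$. The coordinates can be chosen to converge smoothly, so all coefficients below are bounded in each $\rC^k$ as $\nu\to0$. In this proof $\av{\cdot}$ is the mean in $\theta$. The linearised vorticity equation is
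\begin{equation}\label{eq:linvort}
(\partial_t+\varpi\partial_\theta-\nu\Delta)\Delta\psi+X\psi=0,
\end{equation}
where $X\psi=\nabla^\perp\psi\cdot\nabla\rot u_\nu=X^1\partial_\theta\psi+X^2\partial_y\psi$.

\emph{Step 2: the phase.} Put $\sigma=\nu^{1/4}$ and $s=\sigma^2t$. By the method of characteristics, the problem
\[
\phi_s\phi_y=\av{X^2|\nabla y|^{-2}},\qquad\phi(0,y)=y,
\]
has a real smooth solution $\phi(s,y)$ with $\phi_y\ge1/2$, on a neighbourhood of $(0,0)$ independent of $\nu$. We have
\[
e^{-i\phi/\sigma}\sigma^2\Delta e^{i\phi/\sigma}=-|\nabla\phi|^2+i\sigma D_1+\sigma^2\Delta,\qquad D_1=2\nabla\phi\cdot\nabla+\Delta\phi .
\]
As a formal series in $\sigma$, this has an inverse $Q=\sum\sigma^jQ_j$ whose coefficients are differential operators, with $Q_0=-|\nabla\phi|^{-2}$ and $Q_1=-iQ_0D_1Q_0$. For $\psi=\sigma^2e^{i\phi/\sigma}Qb$ and $b=\sum_{j\ge0}\sigma^jb_j(s,\theta,y)$, equation \eqref{eq:linvort} becomes the hierarchy
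\begin{equation}\label{eq:hier}
\varpi\partial_\theta b_j+iq\,b_{j-1}+(\partial_s+R_2)b_{j-2}+\sum_{k\ge3}R_kb_{j-k}=0,\qquad j\ge0,
\end{equation}
with $b_j=0$ for $j<0$. The $R_k$ are spatial differential operators, and
\[
q=\phi_s-\frac{X^2}{|\nabla y|^2\phi_y},\qquad R_2=|\nabla\phi|^2+X^2\phi_yQ_0D_1Q_0+XQ_0 .
\]
Thus $\av q=0$, and $R_2$ is a real operator of first order.

\emph{Step 3: the amplitudes.} Let $\zeta$ solve $\varpi\partial_\theta\zeta=-iq$ with $\av\zeta=0$. Suppose that $b_0,\dots,b_{j-1}$ and $b_j-\av{b_j}$ have been chosen so that equations $0,\dots,j$ and the mean of equation $j+1$ hold. None of these conditions involves $\beta_j=\av{b_j}$. For $j=0$ they hold with $b_0=\beta_0$. Equation $j+1$ then gives
\[
b_{j+1}-\av{b_{j+1}}=\zeta\beta_j+\text{known terms},
\]
and the mean of equation $j+2$ becomes
\[
\partial_s\beta_j+\av{R_2\beta_j}+i\av{q\zeta}\beta_j=\text{known terms}.
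\]
This is a transport equation in $(s,y)$ whose velocity is real and independent of $j$. Solve it with $\beta_0(0)$ a fixed non-zero bump function near $y=0$, and with $\beta_j(0)=0$ for $j\ge1$. This completes the induction. All the $b_j$ are supported in one tube of characteristics. For $0\le s\le s_0$ they are therefore compactly supported in $\Omega$, where $s_0>0$ depends only on $U_0$.

\emph{Step 4: conclusion.} Truncate $Qb$ after the order $\sigma^{4N+4}$, and set
\[
w^a=\sigma^{-1}\nabla^\perp\psi=ie^{i\phi/\sigma}Q_0\beta_0\nabla^\perp\phi+O(\sigma),\qquad T=s_0\nu^{-1/2}.
\]
After decreasing $s_0$, independently of $N$, we have $\|w^a(T)\|\ge\frac34\|w^a(0)\|\gtrsim1$. The residual
\[
r=\partial_tw^a-\nu\Delta w^a+u_\nu\cdot\nabla w^a+w^a\cdot\nabla u_\nu
\]
has compact support, and $\rot r=O(\nu^{N+1})$. Since $(r,\nabla^\perp\varphi)=-(\rot r,\varphi)$ for all $\varphi\in\rH^1(\Omega)$, Poincar\'e's inequality gives $\|\PP r\|=O(\nu^{N+1})$.

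Because $w^a$ vanishes near $\partial\Omega$, we have $(\partial_t+\cL_\mu)w^a=\PP r$ for all $\alpha,\Gamma,P,\mu$. Lemma \ref{lem:lin} and Duhamel's formula yield
\[
\tfrac34\le Me^{-\gamma T}+O(MT\nu^{N+1})=Me^{-\gamma T}+O(\nu^{1/2}).
\]
For small $\nu$ this gives $\gamma T\le\log(2M)$, which is the claim with $K=1/s_0$.
\end{proof}

\section{The reference flow and its circulation dynamics}\label{sec:flow}
\noindent
From now on $\alpha=0$ and
\[
\Lambda=|\log\nu|,\qquad\eps=\Lambda^{-3/2},\qquad\sigma=(\nu/\eps)^{1/4},\qquad\gamma=\nu^{1/2}/\Lambda .
\]
In particular,
\begin{equation}\label{eq:scales}
\nu=\eps\sigma^4,\qquad\eps\Lambda=o(1),\qquad\gamma=o(\eps\sigma^2)=o\big((\eps\nu)^{1/2}\big).
\end{equation}

\subsection{Domain and streamline coordinates}
Let $I=(0,d)$, where $d\le1/2$ is fixed in Lemma \ref{lem:damp}, and let
\[
\Omega=\{\cosh(1-y_0+ix):\ x\in\mathbb T,\ y_0\in I\}\subset\mathbb C,\qquad\mathbb T=\mathbb R/2\pi\mathbb Z .
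\]
The outer wall is $\Gamma=\{y_0=0\}$ and the inner wall is $\Gamma'=\{y_0=d\}$. On both, $\tau$ points in the direction of increasing $x$, and $\varkappa>0$ denotes the curvature. Define $W$, $y$ and $U$ by
\[
W=y_0\sin2x,\qquad\Delta y=\eps W\ \text{ in }\Omega,\qquad y=y_0\ \text{ on }\partial\Omega,\qquad U=\nabla^\perp y .
\]
For small $\eps$, the functions $(x,y)\in\mathbb T\times I$ are coordinates. The area element is $J\d x\d y$, and
\[
U\cdot\nabla=J^{-1}\partial_x,\qquad J\Delta=\partial_i(A^{ij}\partial_j),
\]
where the indices $1,2$ now stand for $x,y$. In every $\rC^k(\mathbb T\times\bar I)$,
\[
A=\mathrm{Id}+O(\eps),\qquad J=\tfrac12(\cosh(2-2y)-\cos2x)+O(\eps),\qquad W=y(\sin2x+O(\eps)).
\]
Let $\av\cdot$ be the mean in $x$ at fixed $y$, and let $\varpi=1/\av J$. Then $\varpi,\varpi'\gtrsim1$. The angle $\theta=\varpi\int_0^xJ\d x$ gives $U\cdot\nabla=\varpi\partial_\theta$. The streamline average $\Pi f=\varpi\av{Jf}$ is the mean in $\theta$.

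Put $z_0=\frac12\min\varpi$. For $|z|\le z_0$, the operator
\[
T_z=(z+U\cdot\nabla)^{-1}(1-\Pi)
\]
multiplies the $m$-th Fourier mode in $\theta$, $m\ne0$, by $(z+im\varpi(y))^{-1}$. It is uniformly bounded on each $\rH^k$ and on $\rH^1_0$, and by duality on $\rH^{-1}$.

For a vector field $F$, let $\cC[F](y)$ be $1/2\pi$ times its circulation along the streamline $y$. For $w=\nabla^\perp\psi$ and $C=\cC[w]$ we have $C=\av{A^{2j}\partial_j\psi}$ and $\Pi\omega=\varpi C'$. By \eqref{eq:Lu}, the equation $(z+L_U-\nu\PP\Delta)w=F$ implies
\begin{align}
(z+\varpi\partial_\theta)\omega+\eps\,w\cdot\nabla W-\nu\Delta\omega&=\rot F,\label{eq:vort}\\
zC+\eps\av{W_x\psi}-\nu\av{A^{2j}\partial_j\omega}&=\cC[F].\label{eq:circ}
\end{align}
We also record that $w\cdot\nabla W=\rot(\psi\nabla W)$ and $\av{Jw\cdot\nabla W}=\av{W_x\psi}'$.

\subsection{Inviscid damping of the circulation}
We normalise stream functions to lie in the space $\mathcal X$ of $\rH^1$ functions that vanish on $\Gamma$ and are constant on $\Gamma'$. If $\varphi\in\mathcal X$, then $(1-\Pi)\varphi\in\rH^1_0$, and so
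\[
\int_\Omega\nabla\psi\cdot\nabla\varphi=2\pi\int_IC\,(\Pi\varphi)'\d y-\int_\Omega\tilde\omega\,(1-\Pi)\varphi,\qquad\tilde\omega=(1-\Pi)\omega .
\]
Representing the two functionals on the right in $\mathcal X$ gives a decomposition
\begin{equation}\label{eq:SG}
\psi=SC+G\tilde\omega .
\end{equation}
The field $\nabla^\perp SC$ has circulation $C$ and vorticity $\varpi C'$. The field $\nabla^\perp G\tilde\omega$ has zero circulation and vorticity $\tilde\omega$. By elliptic regularity, $S:\rH^k(I)\to\rH^{k+1}$ and $G:\rH^{k-1}\to\rH^{k+1}$ are bounded for $k\ge0$. On the fixed cylinder $\mathbb T\times I$, they differ from their values at $\eps=0$ by $O(\eps)$ in norm.

For $\eps=0$ we have $J\varpi=1-\beta(y)\cos2x$, where $\beta=1/\cosh(2-2y)$. Separation of variables then gives
\begin{equation}\label{eq:phi}
\av{W_xSC}=-y\phi,\qquad\phi''-4\phi=\beta C',\qquad\phi(0)=\phi(d)=0 .
\end{equation}

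\begin{lem}[Damping]\label{lem:damp}
Fix $d$ small enough. Let $q=J\varpi/A^{22}$ and $a=-\av{qW_x}$. For small $\eps$ we have $a(0)=0$ and $a'\gtrsim1$. Moreover, for every $\Theta\in\rH^1_0(I)$,
\[
S\Theta'=q\Theta+R\Theta\quad\text{with}\quad\|R\Theta\|_{\rH^1}\lesssim\|\Theta\|,\qquad\text{and}\qquad\Re\int_I\av{W_xS\Theta'}\bar\Theta'\d y\gtrsim\|\Theta\|^2 .
\]
\end{lem}

\begin{proof}
Set $R\Theta=S\Theta'-q\Theta$ and $k=\partial_j(qA^{2j})$. For $\varphi\in\mathcal X$, the terms containing $\Theta'\varphi_y$ cancel, and integration by parts gives
\[
\int_\Omega\nabla R\Theta\cdot\nabla\varphi=-\iint\Theta\,\big(\partial_y(k\varphi)+A^{ij}\partial_iq\,\partial_j\varphi\big)\d x\d y .
\]
So $R:\rL^2(I)\to\rH^1$ is bounded, and differs by $O(\eps)$ from its value at $\eps=0$. The quadratic form in the statement equals
\[
\tfrac12\int_Ia'|\Theta|^2-\Re\int_I\av{W_xR\Theta}'\,\bar\Theta .
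\]
We have $a(0)=0$ because $W=0$ on $\Gamma$. It remains to prove the two lower bounds, and it suffices to do so for $\eps=0$.

In that case $a=y\beta$, so $a'\ge1/\cosh2>1/4$. By \eqref{eq:phi}, $\av{W_xR\Theta}=-y\chi$, where $\chi=\phi-\beta\Theta\in\rH^1_0(I)$ solves
\[
\chi''-4\chi=-2\beta'\Theta'+(4\beta-\beta'')\Theta .
\]
Testing with $\chi$ gives $\|\chi'\|\le K\|\Theta\|$, with $K$ independent of $d\le1/2$. Since $\|(y\chi)'\|\le2d\|\chi'\|$, the form is at least $(\frac18-2Kd)\|\Theta\|^2$.
\end{proof}

One direction escapes this damping.

\begin{lem}[Neutral mode]\label{lem:neutral}
There is a real field $E^0\in V$ with $L_UE^0=0$ and $\|E^0-U\|_{\rC^{20}}\lesssim\eps$.
\end{lem}

\begin{proof}
Let $k=25$. For $C\in\rH^k(I)$, a Neumann series gives $\psi\in\mathcal X\cap\rH^{k+1}$ with
\[
\psi=SC-\eps\,GT_0(\nabla^\perp\psi\cdot\nabla W).
\]
Define $\Phi C=-\av{\psi W_x/y}$. This function belongs to $\rH^{k+1}\cap\rH^1_0(I)$, because $W/y$ is smooth and $\psi$ is constant on the walls. Up to $O(\eps)$ in norm, $\Phi$ is the map $C\mapsto\phi$ of \eqref{eq:phi}. That map annihilates constants and is an isomorphism from the mean-zero subspace of $\rH^k(I)$ onto $\rH^{k+1}\cap\rH^1_0(I)$. Hence $\Phi C=0$ for some real $C=1+O(\eps)$, and then $\psi=y+O(\eps)$.

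Let $E^0=\nabla^\perp\psi$. By construction $\cC[L_UE^0]=0$ and $(1-\Pi)\rot L_UE^0=0$. By \eqref{eq:SG}, $L_UE^0=0$.
\end{proof}

\subsection{Wall corrections}
Let $r$ be the distance to $\partial\Omega$, and let $\chi$ be a cutoff supported in $[0,1)$ and equal to one near zero. For a function $f$ on $\partial\Omega$, extended constantly along normals, put
\[
Z_\delta f=\nabla^\perp\big(\tfrac12r^2\chi(r/\delta)f\big).
\]
This field is supported in $\{r\le\delta\}$, vanishes on $\partial\Omega$, and has vorticity $f$ there. Only normal derivatives cost a factor $1/\delta$, and $U\cdot\nabla r=O(r)$. For $\|f\|_{\rC^3}\lesssim1$ we therefore have
\begin{equation}\label{eq:Z}
|\nabla^jZ_\delta f|\lesssim\delta^{1-j}\quad(j\le2),\qquad|U\cdot\nabla Z_\delta f|\lesssim\delta .
\end{equation}
We use this construction twice. First, $E=E^0-Z_{\sqrt\nu}(\rot E^0)$ satisfies
\begin{equation}\label{eq:E}
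\rot E|_{\partial\Omega}=0,\quad\|\rot E\|\lesssim\eps,\quad\cC[E]=1+O(\eps),\quad\|(L_U-\nu\PP\Delta)E\|\lesssim\nu^{3/4}.
\end{equation}
Second, with our orientation the perfect-slip condition for $w\in V$ is $\omega+2\varkappa w_\tau=0$ on both walls (see \cite{Kelliher}). We define the reference flow and its force by
\begin{gather*}
u_\nu=U+Z,\qquad Z=-Z_\delta(\rot U+2\varkappa U_\tau),\qquad\delta=\nu^{15/16},\\
g_\nu=u_\nu\cdot\nabla u_\nu-\nu\Delta u_\nu-\tfrac12\nabla|U|^2 .
\end{gather*}

\begin{lem}[The reference flow]\label{lem:ref}
The family $(u_\nu)$ satisfies Assumption \ref{asu} and Theorem \ref{thm:example}(i). Moreover, $\|L_Zw\|\lesssim\nu^{15/16}\|w\|_{\rH^1}$ for $w\in V$.
\end{lem}

\begin{proof}
The field $u_\nu$ is a smooth steady solution with perfect slip, and it converges in $\rC^\infty_{\rm loc}(\Omega)$ to $U_0=\nabla^\perp y_0$. By \eqref{eq:Z}, it is uniformly Lipschitz and $g_\nu=-\eps W\nabla y+O(\delta+\nu/\delta)=O(\eps)$.

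For the last assertion, use the second expression in \eqref{eq:Lu}. We have $\|\omega Z^\perp\|\lesssim\delta\|\omega\|$. Pair the other term with $\nabla^\perp\varphi\in H$. In the collar of each wall, integration by parts gives, up to sign,
\[
\int(\varphi-\varphi|_{\rm wall})\,w\cdot\nabla\rot Z,\qquad\text{where}\quad|w\cdot\nabla\rot Z|\lesssim|w|+\delta^{-1}|w\cdot\nabla r| .
\]
Both $\varphi-\varphi|_{\rm wall}$ and $w\cdot\nabla r$ vanish on the wall. Poincar\'e's inequality across the collar bounds the integral by $K\delta\|\nabla\varphi\|\|w\|_{\rH^1}$.
\end{proof}

\section{The resolvent estimate generated by one sensor}\label{sec:resolvent}

\subsection{An auxiliary boundary problem}
The sensor measures $\cc(w)=\int_\Gamma w_\tau\d l=2\pi\,\cC[w](0)$. For $f\in\rL^2(\partial\Omega)$, define $\iota f\in V'$ by
\[
\langle\iota f,\phi\rangle_{V',V}=\int_{\Gamma'}f\bar\phi_\tau\d l-\int_\Gamma f\bar\phi_\tau\d l .
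\]
We also write $\cc$ for the element $-\iota\mathbf 1_\Gamma$ of $V'$. Define $\cA_\mu:V\to V'$ by
\[
\langle\cA_\mu w,\phi\rangle_{V',V}=\nu(\rot w,\rot\phi)+(L_Uw,\phi)+\mu\,\cc(w)\overline{\cc(\phi)} .
\]
The standard integration by parts formulas for tangent fields give
\begin{align}
\cL_\mu w&=\cA_\mu w+L_Zw+2\nu\,\iota(\varkappa w_\tau),&&w\in V,\label{eq:LA}\\
\cA_\mu w&=(L_U-\nu\PP\Delta)w+\nu\,\iota\omega+\mu\,\cc(w)\,\cc,&&w\in V\cap\rH^2.\label{eq:Agreen}
\end{align}
For $F\in H$ and $h_1\in\mathbb C$, the equation $(z+\cA_\mu)w=F+\nu h_1\iota\mathbf 1_{\Gamma'}$ is thus the weak form of
\begin{equation}\label{eq:model}
(z+L_U-\nu\PP\Delta)w=F,\qquad\omega|_\Gamma=h_0:=\frac\mu\nu\,\cc(w),\qquad\omega|_{\Gamma'}=h_1 .
\end{equation}
Set
\[
\tn w=\nu^{2/3}(\|w\|+\|w\|_\partial)+\nu^{4/5}\|w\|_{\rH^1}.
\]

\begin{prop}\label{prop:model}
Let $\nu$ be small, $\mu\ge\nu^{3/4}$ and $\Re z\ge-2\gamma$. Then $z+\cA_\mu$ is invertible, and the solution of \eqref{eq:model} has the following properties.
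\begin{enumerate}[(a)]
\item If $h_1=0$, then $\tn w\lesssim\|F\|$.
\item If $z=0$ and $F=0$, then $\|w\|_\partial\lesssim\sigma|h_1|$, $\|w\|_{\rH^1}\lesssim|h_1|$ and $h_0=o(|h_1|)$.
\end{enumerate}
\end{prop}

The operator $z+\cA_\mu$ is Fredholm of index zero, and smooth data give smooth solutions. It therefore suffices to prove the estimates for smooth solutions. In both cases $zh_1=0$.

We begin with an enstrophy inequality. Given $\ell\in\mathbb C$, write $w=\ell E+\hat w$, so that
\begin{equation}\label{eq:hat}
(z+L_U-\nu\PP\Delta)\hat w=\hat F-z\ell E,\qquad\|\hat F-F\|\lesssim\nu^{3/4}|\ell| .
\end{equation}
By \eqref{eq:E}, $\hat\omega=\rot\hat w$ still has the wall values $h_0,h_1$. Let $\rho(y)\in[0,1]$ be smooth with $\rho(0)=1$, and test \eqref{eq:hat} with $-\nabla^\perp(\rho\hat\omega)\in H$. The terms containing $z$ combine to
\[
z(\hat\omega,\rho\hat\omega)+z\ell(\rot E,\rho\hat\omega)+z\,\cc(w)\bar h_0 .
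\]
The feedback law gives $0\le\cc(w)\bar h_0=\nu|h_0|^2/\mu\le\nu^{1/4}|h_0|^2$. The field $L_U\hat w$ has no circulation on the walls, so it produces no boundary term. Transport by $U$ is skew-symmetric and commutes with $\rho$. Taking real parts, we obtain
\begin{equation}\label{eq:enst}
\begin{split}
\nu\Re(\nabla\hat\omega,\nabla(\rho\hat\omega))+\eps Q_\rho\le{}&\|\hat F\|\|\nabla(\rho\hat\omega)\|+K\eps|z\ell|\|\hat\omega\|\\
&+2\gamma\big(\|\hat\omega\|^2+\nu^{1/4}|h_0|^2\big),
\end{split}
\end{equation}
where $Q_\rho=\Re(\hat w\cdot\nabla W,\rho\hat\omega)$.

\subsection{Low frequencies}
\begin{proof}[Proof of Proposition \ref{prop:model} for $|z|\le z_0$]
Choose $\ell$ so that $\cC[\hat w]$ has mean zero on $I$. Then $\cC[\hat w]=\Theta'$ with $\Theta\in\rH^1_0(I)$, and
\[
\hat\omega=\varpi\Theta''+\tilde\omega,\qquad\tilde\omega\in\rH^1_0(\Omega),\qquad\hat\psi=S\Theta'+G\tilde\omega .
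\]
Introduce the rescaled quantities
\[
\cN=\sigma^{-1}\|\Theta\|+\sigma\|\Theta''\|,\qquad\cG=\sigma^2\|\nabla\hat\omega\|,\qquad\cF=\frac{\|\hat F\|}{\eps\sigma^2},\qquad\cH_j=\sigma^{3/2}|h_j|,
\]
and let $\cM=\cN+\sigma\cG+\cF+\cH_0+\cH_1$. By interpolation, $\|\Theta'\|\le\cN$ and $\|\Theta'\|_{\rL^\infty}\lesssim\sigma^{-1/2}\cN$. Below, \eqref{eq:vort} and \eqref{eq:circ} are applied to \eqref{eq:hat}.

\emph{Step 1: the oscillating part.} Integrate \eqref{eq:circ} over $I$, and apply $T_z$ to \eqref{eq:vort}. This gives
\[
|z\ell|+\|\tilde\omega\|_{\rH^{-1}}\lesssim\eps\|\hat\psi\|+\nu\|\nabla\hat\omega\|+\|\hat F\| .
\]
By Lemma \ref{lem:damp}, $\|\hat\psi\|\lesssim\|\Theta\|+\|\tilde\omega\|_{\rH^{-1}}$. Hence
\begin{equation}\label{eq:s1}
|z\ell|+\|\tilde\omega\|_{\rH^{-1}}+\|G\tilde\omega\|_{\rH^1}\lesssim\eps\sigma\cM .
\end{equation}
Since $\|\nabla\tilde\omega\|\lesssim\|\nabla\hat\omega\|\le\sigma^{-3}\cM$, interpolation gives
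\begin{equation}\label{eq:s2}
\|\tilde\omega\|\lesssim\eps^{1/2}\sigma^{-1}\cM,\qquad\|\hat w\|\lesssim\cM,\qquad\|\hat w\|_{\rH^1}\lesssim\sigma^{-1}\cM .
\end{equation}

\emph{Step 2: the circulation.} Multiply \eqref{eq:circ} by $\bar\Theta'$, integrate, and take real parts. By Lemma \ref{lem:damp}, $S\Theta'$ contributes at least $c\eps\|\Theta\|^2$. The terms containing $G\tilde\omega$ and $z\ell\,\cC[E]$ are $O(\eps^2\sigma^2\cM^2)$. This follows from one integration by parts, \eqref{eq:s1} and $\|\cC[E]'\|\lesssim\eps$.

For the viscous term, write $\av{A^{2j}\partial_j\hat\omega}=\av{A^{22}\hat\omega}'-\av{\hat\omega\,\partial_jA^{2j}}$ and integrate by parts. Its contribution is at least
\[
c\nu\|\Theta''\|^2-K\nu\big(\|\tilde\omega\|\|\Theta''\|+\|\hat\omega\|\|\Theta'\|+(|h_0|+|h_1|)\|\Theta'\|_{\rL^\infty}\big).
\]
The remaining terms are bounded below by $-2\gamma\cN^2-K\|\hat F\|\cN$. Divide by $\eps\sigma^2$ and use \eqref{eq:scales} and \eqref{eq:s2}. We obtain
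\begin{equation}\label{eq:s3}
\cN\lesssim o(\cM)+\cF+\cH_0+\cH_1 .
\end{equation}

\emph{Step 3: global enstrophy.} By \eqref{eq:scales}, \eqref{eq:s1} and \eqref{eq:s2}, inequality \eqref{eq:enst} becomes
\begin{equation}\label{eq:s4}
\sigma^4\Re(\nabla\hat\omega,\nabla(\rho\hat\omega))+Q_\rho\le\sigma^2\cF\|\nabla(\rho\hat\omega)\|+o(\cM^2).
\end{equation}
Take $\rho=1$. Since $|Q_1|\lesssim\sigma^{-1}\cM^2$, we find
\begin{equation}\label{eq:s5}
\sigma\cG\lesssim\sigma^{1/2}\cM .
\end{equation}

\emph{Step 4: vorticity on the observed wall.} We must show that $\cH_0$ can be absorbed in \eqref{eq:s3}. Fix $\eta\in(0,d)$. Choose a logarithmic cutoff $\rho$, equal to one near $0$, supported in $[0,\eta]$, and satisfying $|y\rho'|\le\eta$. In this step $K$ and $\lesssim$ are independent of $\eta$, while the terms $o(\cdot)$ may depend on it. We have
\[
Q_\rho=2\pi\Re\int_I\rho\varpi\av{W_x\hat\psi}'\,\bar\Theta''\d y+\Re(\rho\,\hat w\cdot\nabla W,\tilde\omega).
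\]
Because $W$ is constant on $\Gamma$, the function $\rho\,\hat w\cdot\nabla W$ belongs to $\rH^1_0$. By \eqref{eq:s1} and \eqref{eq:s2}, the last term is $o(\cM^2)$.

Next, $\av{W_x\hat\psi}=-a\Theta+\av{W_x\psi_1}$, where $\psi_1=R\Theta+G\tilde\omega$ and $\|\psi_1\|_{\rH^1}\lesssim\sigma\cM$. Both $\psi_1$ and $W_x$ vanish on $\Gamma$, so
\[
\|\av{W_x\psi_1}'\|_{\rL^2(0,\eta)}\lesssim\eta\sigma\cM .
\]
This part contributes at most $K\eta\cM^2$ in absolute value. For the main part put $k=\rho\varpi$. Since $a(0)=\Theta(0)=0$,
\[
-\Re\int_Ik(a\Theta)'\bar\Theta''=\int_I\big(\tfrac32ka'+\tfrac12k'a\big)|\Theta'|^2+\Re\int_I(ka')'\Theta\bar\Theta' .
\]
Here $ka'\ge0$ and $|k'a|\lesssim\eta$, and the last integral is $o(\cM^2)$. Altogether,
\[
Q_\rho\ge-(K\eta+o(1))\cM^2 .
\]
By \eqref{eq:s2} and \eqref{eq:s5}, $\sigma^4\|\hat\omega\|\|\hat\omega\|_{\rH^1}=o(\cM^2)$. The first term in \eqref{eq:s4} is therefore at least $\sigma^4\|\nabla(\rho\hat\omega)\|^2-o(\cM^2)$, and we conclude that
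\[
\sigma^2\|\nabla(\rho\hat\omega)\|\lesssim(\eta^{1/2}+o(1))\cM+\cF .
\]
Now use $|h_0|^2\lesssim\|\rho\hat\omega\|\|\nabla(\rho\hat\omega)\|$. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:s6}
\cH_0^2\le o(\cM^2)+K\cM\cF .
\end{equation}

\emph{Step 5: the neutral mode.} Estimates \eqref{eq:s3}, \eqref{eq:s5} and \eqref{eq:s6} give $\cM\lesssim\cF+\cH_1$. The feedback law reads
\[
\ell\,\cC[E](0)+\Theta'(0)=\frac{\nu h_0}{2\pi\mu}.
\]
Since $\nu/\mu\le\sigma$, it yields $|\ell|\lesssim\sigma^{-1/2}\cM$. By \eqref{eq:hat},
\[
\cF\le\frac{\|F\|}{\eps\sigma^2}+K\eps^{-1/4}\sigma^{1/2}\cM=\frac{\|F\|}{\eps\sigma^2}+o(\cM).
\]
Together with \eqref{eq:s2} and the trace inequality, this gives
\[
\sigma^{1/2}(\|w\|+\|w\|_\partial)+\sigma\|w\|_{\rH^1}\lesssim\cM\lesssim\frac{\|F\|}{\eps\sigma^2}+\sigma^{3/2}|h_1| .
\]
Part (a) follows because $5/8<2/3$ and $3/4<4/5$. In case (b) the same estimate gives the bounds on $w$. Moreover $\cF=o(\cM)$ in that case, so \eqref{eq:s6} gives $\cH_0=o(\cH_1)$.
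\end{proof}

\subsection{High frequencies}
When $|z|\ge z_0$, the multiplier $z+im\varpi(y)$ may vanish, and we use the shear $\varpi'\gtrsim1$. Let $f_m(y)$ denote the Fourier coefficients of $f$ in $\theta$, and put
\[
\|f\|_{*,p}^2=\sum_m\|f_m\|^2_{\rL^p(I)},\qquad p=1,\infty .
\]
By Young's convolution inequality, multiplication by a smooth function is bounded in these norms.

\begin{proof}[Proof of Proposition \ref{prop:model} for $|z|\ge z_0$]
Here $h_1=0$. Set
\[
\cZ=\|w\|_{*,\infty}\gtrsim\|w\|+\|w\|_\partial,\qquad\cB=\nu^{1/2}\|\nabla\omega\|+\nu^{-1/2}\|F\| .
\]

\emph{Step 1: enstrophy.} Use \eqref{eq:enst} with $\ell=0$ and $\rho=1$. The identity $\Re(\bar\omega w^\perp)=\nabla\cdot\Re(w\otimes\bar w)-\frac12\nabla|w|^2$ and integration by parts give $|Q_1|\lesssim\cZ^2$. By interpolation,
\[
\|w\|_{\rH^1}^2\lesssim\cZ(\cZ+\|\nabla\omega\|),\qquad\nu^{1/4}|h_0|^2\lesssim\|\omega\|^2+\nu^{1/2}\|\nabla\omega\|^2 .
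\]
By \eqref{eq:scales}, the terms containing $\gamma$ are $o(\eps\cZ^2+\nu\|\nabla\omega\|^2)$. Hence
\begin{equation}\label{eq:B}
\cB\lesssim\eps^{1/2}\cZ+\nu^{-1/2}\|F\| .
\end{equation}

\emph{Step 2: non-zero modes.} Let $m\ne0$, $e=z+im\varpi$ and $f=-\eps w\cdot\nabla W$. Then $\omega_m\in\rH^1_0(I)$, and \eqref{eq:vort} has the form
\[
e\,\omega_m=f_m+(F^1_m)'+mF^2_m,\qquad\sum_{m\ne0}\big(\|F^1_m\|^2+\|F^2_m\|^2\big)\lesssim\nu\cB^2 .
\]
Define
\[
\cB_m^2=\nu\big(\|\omega_m'\|^2+m^2\|\omega_m\|^2\big)+\nu^{-1}\big(\|F^1_m\|^2+\|F^2_m\|^2\big),
\]
so that $\sum\cB_m^2\lesssim\cB^2$. Let $\delta_m=(\nu/|m|)^{1/3}$, $p=(|e|^2+m^2\delta_m^2)^{1/2}$ and $Y^2=\int_Ip|\omega_m|^2$.

The set where $|e|\le|m|\delta_m$ lies in an interval of length $O(\delta_m)$. Comparing $\omega_m$ there with its values on an adjacent interval of length $\delta_m$, we get
\[
Y^2\lesssim\int_I\frac{|e|^2}{p}|\omega_m|^2+\nu\|\omega_m'\|^2 .
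\]
Multiply the equation by $\bar e\,\bar\omega_m/p$ and integrate. Since $|(\bar e/p)'|\lesssim|m|/p\le\nu^{-1/2}p^{1/2}$, we obtain
\[
Y^2\lesssim\|f_m\|_{\rL^\infty}\|\omega_m\|_{\rL^1}+\cB_m^2+\cB_mY .
\]
Moreover, $\int_Ip^{-1}\lesssim|m|^{-1}\log(1/\delta_m)\lesssim\Lambda$, so $\|\omega_m\|_{\rL^1}^2\lesssim\Lambda Y^2$. It follows that
\begin{equation}\label{eq:L1}
\|\omega_m\|_{\rL^1}\lesssim\Lambda\|f_m\|_{\rL^\infty}+\Lambda^{1/2}\cB_m .
\end{equation}

\emph{Step 3: the zero mode.} Dividing \eqref{eq:circ} by $z$ gives $C=C_1+C_2$, with $\|C_1\|_{\rH^1}\lesssim\eps\cZ$ and $\|C_2\|\lesssim\nu^{1/2}\cB$. Comparison of $C'$ with one-sided difference quotients of step $\nu^{1/2}$ shows that
\[
\|C'\|\lesssim\|C_1'\|+\nu^{-1/2}\|C_2\|+\nu^{1/2}\|C''\| .
\]
Since $\Pi\omega=\varpi C'$, we have $\|C''\|\lesssim\|\nabla\omega\|+\|C'\|$. Thus $\|C\|+\|\Pi\omega\|\lesssim\eps\cZ+\cB$.

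\emph{Step 4: conclusion.} Combining Lemma \ref{lem:elliptic} with Step 3, \eqref{eq:L1} and \eqref{eq:B}, we find
\[
\cZ\lesssim\|\omega\|_{*,1}+\|C\|\lesssim\big(\eps\Lambda+(\eps\Lambda)^{1/2}\big)\cZ+\Lambda^{1/2}\nu^{-1/2}\|F\| .
\]
As $\eps\Lambda\to0$, this gives $\cZ\lesssim\Lambda^{1/2}\nu^{-1/2}\|F\|$. By Step 1, $\|\nabla\omega\|\lesssim\nu^{-1}\|F\|$ and $\|w\|_{\rH^1}\lesssim\Lambda^{1/4}\nu^{-3/4}\|F\|$. This proves (a).
\end{proof}

\section{Exponential synchronisation and the role of the feedback}\label{sec:sync}

\subsection{Synchronisation}
We first restore the last two terms of \eqref{eq:LA}.

\begin{prop}\label{prop:true}
Let $\nu$ be small, $\mu\ge\nu^{3/4}$ and $\Re z\ge-2\gamma$. Then $z+\cL_\mu$ is invertible. If $(z+\cL_\mu)w=F+\nu\iota f$ with $F\in H$ and $f\in\rL^2(\partial\Omega)$, then
\[
\tn w\lesssim\|F\|+\nu^{3/4}\|f\|_\partial .
\]
\end{prop}

\begin{proof}
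Fix $K_0$ so large that, for all $\phi\in V$,
\[
\Re\langle(z+K_0+\cA_\mu)\phi,\phi\rangle_{V',V}\gtrsim\|\phi\|^2+\nu\|\phi\|_{\rH^1}^2\gtrsim\nu^{1/2}\|\phi\|_\partial^2 .
\]
By the Lax--Milgram lemma, $(z+K_0+\cA_\mu)w_1=\nu\iota(f-2\varkappa w_\tau)$ has a solution with
\[
\|w_1\|+\tn{w_1}\lesssim\nu^{3/4}(\|f\|_\partial+\|w\|_\partial).
\]
We have $(z+\cA_\mu)(w-w_1)=F-L_Zw+K_0w_1$. Proposition \ref{prop:model}(a) and Lemma \ref{lem:ref} give
\[
\tn w\lesssim\|F\|+\nu^{3/4}\|f\|_\partial+\nu^{15/16}\|w\|_{\rH^1}+\nu^{3/4}\|w\|_\partial .
\]
The last two terms are $o(\tn w)$. Invertibility follows from the Fredholm alternative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}(ii)]
The resolvent $(z+\cL_\mu)^{-1}$ has norm $O(\nu^{-2/3})$ on $H$ for $\Re z\ge-2\gamma$. Let $\chi(t)=\min(t,1)$. The function $\chi(t)e^{-t\cL_\mu}w_0$ solves the linear equation with zero initial value and a source of size $O(\|w_0\|)$ supported in $[0,1]$. By the Paley--Wiener theorem,
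\[
\int_0^\infty e^{4\gamma t}\|e^{-t\cL_\mu}w_0\|^2\d t\lesssim\nu^{-4/3}\|w_0\|^2 .
\]
Lemma \ref{lem:lin} bounds the growth over unit time intervals. Hence $\|e^{-t\cL_\mu}\|\le M_0e^{-2\gamma t}$, with $M_0=K\nu^{-2/3}$.

For the non-linear error, the same lemma gives, at integer times,
\[
\|w(k)\|\le M_0e^{-2\gamma k}\|w_0\|+KM_0\nu^{-1}\sum_{j<k}e^{-2\gamma(k-1-j)}\|w(j)\|^2 .
\]
Suppose that $\|w(j)\|\le2M_0e^{-\gamma j}\|w_0\|$ for $j<k$. Then the sum is $O(M_0^2\gamma^{-1}e^{-\gamma k}\|w_0\|^2)$. If $\|w_0\|\le\nu^3$, then $\nu^{-1}M_0^2\gamma^{-1}\|w_0\|\lesssim\nu^{1/6}\Lambda=o(1)$, so the bound also holds for $j=k$. Lemma \ref{lem:lin} extends it to intermediate times, with constant $O(\nu^{-2/3})\le\nu^{-1}$.
\end{proof}

\subsection{Instability without feedback}
We show that a steady linear perturbation with positive circulation must be held back by a braking stress on $\Gamma$. A continuity argument then gives a growing mode.

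\begin{proof}[Proof of Theorem \ref{thm:example}(iii)]
Take $\mu=\nu^{3/4}$ as an auxiliary gain. All functions in this proof are real. Let $t_0$ and $t_1$ be the means of $\rot E^0+2\varkappa E^0_\tau$ over $\Gamma$ and $\Gamma'$ with respect to $A^{22}\d x$. By Lemma \ref{lem:neutral},
\[
t_0=2\av{\varkappa|U|}\big|_{y=0}+O(\eps)\gtrsim1,\qquad|t_0|+|t_1|\lesssim1 .
\]
Let $B$ be the field of Lemma \ref{lem:layer} for the wall data $t_j-\rot E^0-2\varkappa E^0_\tau$. Let $w^\sharp$ solve \eqref{eq:model} with $z=0$, $F=0$ and $h_1=-t_1$. By Proposition \ref{prop:model}(b), its vorticity on $\Gamma$ is $h_0=o(1)$. By \eqref{eq:LA} and \eqref{eq:Agreen}, the sum $w^*=E^0+B+w^\sharp$ satisfies
\[
\cL_0w^*=-\nu(t_0+h_0)\,\cc+F+\nu\iota f,\qquad\|F\|\lesssim\nu^{15/16},\qquad\|f\|_\partial\lesssim\sigma .
\]
Solve $\cL_\mu w^\flat=-F-\nu\iota f$. Proposition \ref{prop:true} gives $\mu|\cc(w^\flat)|\lesssim\nu^{3/4+15/16-2/3}=\nu^{49/48}$. Thus $w=w^*+w^\flat$ satisfies
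\[
\cL_0w=-b\,\cc,\qquad b=\nu(t_0+o(1))>0,\qquad\cc(w)=2\pi+o(1).
\]
Consider the real continuous function
\[
\mathcal R(z)=\mu\,\cc\big((z+\cL_\mu)^{-1}\cc\big),\qquad z\ge0 .
\]
Since $\cL_\mu w=(\mu\cc(w)-b)\cc$ and $0<b<\mu\cc(w)$, we have
\[
\mathcal R(0)=\frac{\mu\cc(w)}{\mu\cc(w)-b}>1 .
\]
Coercivity and the trace inequality give $\mathcal R(z)\to0$ as $z\to+\infty$. Hence $\mathcal R(z)=1$ for some $z>0$. The non-zero field $\phi=(z+\cL_\mu)^{-1}\cc$ then satisfies $(z+\cL_0)\phi=(1-\mathcal R(z))\cc=0$, and $e^{zt}\phi$ is a growing mode.
\end{proof}

\appendix
\section{Auxiliary analytical results}\label{sec:app}

\subsection{An elliptic estimate}
\begin{lem}\label{lem:elliptic}
For smooth $w\in V$ on the domain of Section \ref{sec:flow}, $\|w\|_{*,\infty}\lesssim\|\omega\|_{*,1}+\|\cC[w]\|$.
\end{lem}

\begin{proof}
Suppose first that $\psi=0$ on both walls. In the coordinates $(\theta,y)$ we have $\partial_i(\tilde A^{ij}\partial_j\psi)=f:=\omega/\varpi$, with $\tilde A$ uniformly smooth and elliptic. Let $\mathcal D$ multiply the $m$-th mode by $1+|m|$. The estimate
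\[
\|\mathcal D^s\nabla\psi\|\lesssim\|\mathcal D^sf\|_{\rH^{-1}}
\]
holds for $s=0$, and for $s=1$ by differentiation in $\theta$. By interpolation it holds for $s=1/2$. Since
\[
(1+|m|)\|\varphi\|^2_{\rL^\infty(I)}\lesssim\|\varphi'\|^2+(1+m^2)\|\varphi\|^2,
\]
duality gives $\|\mathcal D^{1/2}\nabla\psi\|\lesssim\|f\|_{*,1}$.

The vector $\xi=(\tilde A^{2j}\partial_j\psi,\partial_\theta\psi)$ satisfies $\partial_y\xi=(f,0)+\partial_\theta\zeta$, where $\zeta=(-\tilde A^{1j}\partial_j\psi,\partial_y\psi)$. Averaging over intervals of length $d/(1+|m|)$ gives
\[
\|\xi_m\|_{\rL^\infty}\lesssim\|f_m\|_{\rL^1}+(1+|m|)^{1/2}(\|\xi_m\|+\|\zeta_m\|).
\]
Multiplication by smooth functions is bounded in the norm $\|\mathcal D^{1/2}\cdot\|$, so $\|\xi\|_{*,\infty}\lesssim\|f\|_{*,1}$. As $w$ is a smooth matrix applied to $\xi$, we obtain $\|w\|_{*,\infty}\lesssim\|\omega\|_{*,1}$.

In general, write $\psi=\psi_D+ky_0$ with $\psi_D=0$ on $\partial\Omega$. The function $y_0$ is harmonic and $\cC[\nabla^\perp y_0]=1$. Hence $\Delta\psi_D=\omega$ and $|k|\lesssim\|\cC[w]\|+\|\nabla\psi_D\|$.
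\end{proof}

\subsection{An oscillating boundary layer}
\begin{lem}\label{lem:layer}
Let $f$ be real, with $\|f\|_{\rC^{15}(\partial\Omega)}\lesssim1$ and $\av{A^{22}f}=0$ on each wall. There is a real field $B\in V\cap\rH^2$ with
\[
\|(L_U-\nu\PP\Delta)B\|\lesssim\nu,\qquad\|B\|_{\rH^1}\lesssim1,\qquad\|B\|_\partial+\|\rot B-f\|_\partial\lesssim\nu^{1/2}.
\]
\end{lem}

\begin{proof}
We treat $\Gamma$. The construction at $\Gamma'$ is the same, with $d-y$ in place of $y$. Let $k(x)=A^{22}(x,0)$ and $\vartheta=\av k^{-1}\int_0^xk$. By hypothesis, $f=\sum_{m\ne0}f_me^{im\vartheta}$. Choose $\lambda_m$ with $\lambda_m^2=im/\av k$ and $\Re\lambda_m>0$, and put
\[
\Xi(x,Y)=\sum_{m\ne0}\lambda_m^{-2}f_me^{im\vartheta-\lambda_mY}.
\]
This function is real and decays exponentially in $Y$. It satisfies $\Xi_x=k\,\Xi_{YY}$ and $\Xi_{YY}(x,0)=f$. Let $Y=y/\sqrt\nu$, let $\chi(y)$ be a fixed cutoff near $y=0$, and define $B=\nabla^\perp\psi$ by
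\[
\psi=\nu\,\chi(y)\,\frac{J(x,0)}{k(x)}\,\big(\Xi(x,Y)-\Xi(x,0)\big).
\]
Then $B=O(\nu^{1/2})$ and $\omega=\Delta\psi=\Xi_{YY}+\omega_1$, where
\[
|\partial_x^j\omega_1|\lesssim\nu^{1/2}e^{-cY}+\nu,\qquad|\partial_x^j\partial_y\omega_1|\lesssim e^{-cY}+\nu,\qquad j\le2 .
\]
This gives the last two bounds. For the first, note that $\eps\psi\nabla W=O(\nu)$ in \eqref{eq:Lu}. Put $p=-\int_y^d(\omega-\nu A^{1j}\partial_j\omega)\d y$. Then
\[
-\omega\nabla y-\nu\nabla^\perp\omega+\nabla p=\big(p_x-\nu A^{2j}\partial_j\omega\big)\nabla x .
\]
The coefficient on the right equals $\nu^{1/2}(\Xi_{xY}-k\,\Xi_{YYY})+O(\nu)=O(\nu)$.
\end{proof}

\end{document}
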